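# Optimal Aggregation Error in Underdispersed Count Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for count-weighted networks are tractable when sums of independent edge weights stay in the family of the edge distribution. The Generalized Poisson family has this property under overdispersion and loses it under underdispersion. We determine how nearly any strongly underdispersed family can retain it. Consider distributions on the nonnegative integers, one for each real mean $\mu\ge m$, with variance at most $\rho\mu$. For $C_0/m\le\rho\le c_0m^{-1/3}$, where $c_0$ and $C_0$ are absolute constants, the smallest worst-case total variation error in the convolution identity is
$$\exp\Big\{-\Theta\Big(\frac{m}{\log(1/(m\rho^3))}\Big)\Big\}.$$
The lower bound needs no regularity of the family, and two constructions attain it. For the truncated and renormalized Generalized Poisson distribution with a fixed negative dispersion parameter, we also find the exact exponential rate of the error for two edges of equal, growing intensity.

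*Keywords:* Convolution Closure, Generalized Poisson, Harmonic Measure, Lambert Function, Ridge Functions.

## 1 Introduction

Count-weighted networks describe traffic between places, messages between people and audiences shared by media outlets. Their analysis involves repeated summation. Edge weights are added to obtain strengths, stations are merged into neighborhoods, and days are merged into months. A model survives these operations when its family of edge distributions is closed under convolution.

Carallo, Casarin and Peruzzi (2026) adopt the Generalized Poisson (GP) family of Consul and Jain (1973) to combine such tractability with unequal dispersion. Their Proposition 1 states that the total strength of a GP network is again GP, and their parameter range covers all variance-to-mean ratios $\rho>1/4$. The statement is correct for $\rho\ge1$. For $\rho<1$ the probabilities must be truncated, and it holds only approximately. We ask how far it can be improved, in accuracy and in the range of $\rho$, when the edge distribution may be chosen freely.

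Our contribution has three parts. First, we find the exact exponential rate of the GP error for two equal edges. Second, we prove a lower bound on the error of every family with real means $\mu\ge m$ and dispersion ratio at most $\rho$, for $1/m\le\rho\le c_0m^{-1/3}$. Third, for $\rho\ge C_0/m$ in this range, we construct families that attain the bound up to a constant in the exponent. In particular, if the variance allowed at mean $m$ is a large constant, or is $m^\alpha$ with fixed $0<\alpha<2/3$, the optimal exponent has order $m/\log m$.

The difficulties of the underdispersed GP have a long history. Nelson (1975) observed that its probabilities need not sum to one, and Consul and Shoukri (1985) studied the truncation error. Huang (2020) showed that the mean-parametrized Conway–Maxwell–Poisson family can be arbitrarily underdispersed, and raised the question of how its sums behave. Our lower bound applies to that family and to any replacement. We know of no earlier determination of the optimal error.

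The closest mathematical work descends from Marcinkiewicz (1939). Kamynin (1979) proved that a zero-free ridge function of finite order in a half-plane has order at most three, and Vishnyakova (1997) treated zero-free angles. Eremenko and Fryntov (2021) deduced approximate normality from a zero-free strip. Michelen and Sahasrabudhe (2022) used truncated Mellin transforms to bound a variance below when the zeros lie in an annulus and avoid a sector. These results assume a zero-free region. Here the region must be derived from approximate closure, and its size depends on the error. We therefore need a local, quantitative form of the cubic growth bound.

Section 2 treats the GP family. Section 3 presents the general bounds, and Section 4 concludes. The proofs are collected in the Supplement.

## 2 Underdispersion in GP Networks

Fix $\theta<0$. The GP weights
$$\frac{\lambda(\lambda+\theta y)^{y-1}e^{-\lambda-\theta y}}{y!}\tag{1}$$
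take negative values for some $y>\lambda/|\theta|$. As usual, we keep the integers $0\le y<\lambda/|\theta|$ and renormalize, obtaining a distribution $Q_\lambda$. Let $W_k$ be the branches of the Lambert function (Corless et al., 1996). Let $d_{TV}$ be half the $\ell^1$ distance.

**Proposition 1 (GP error).** *For every fixed $\theta<0$, as $\lambda\to\infty$,*
$$d_{TV}(Q_\lambda*Q_\lambda,Q_{2\lambda})=e^{-(\gamma(\theta)+o(1))\lambda},\qquad \gamma(\theta)=2+\frac{W_0(\theta e^{-\theta})+W_{-1}(\theta e^{-\theta})}{\theta}>0 .$$
*Moreover, $\gamma(\theta)\sim\pi^2(1-\theta)^{-3}$ as $\theta\to-\infty$.*

Thus the strength of a node with two edges already fails to be GP. The nominal GP variance is $\lambda(1-\theta)^{-3}$, so for strongly negative $\theta$ the exponent is about $\pi^2$ times the variance. The next section shows that the optimal exponent can be far larger than the variance.

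## 3 Underdispersed Network Models

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Aggregation error

**Definition 1 (Aggregation error).** A *family* is a collection $\{P_\mu:\mu\in[m,\infty)\}$ of distributions on $\{0,1,2,\dots\}$ in which $P_\mu$ has mean $\mu$. Its *aggregation error* is
$$\sup_{\mu,\nu\ge m}d_{TV}(P_\mu*P_\nu,P_{\mu+\nu}).$$
For $0<\rho<1$, let $\Delta(m,\rho)$ be the infimum of this error over families with $\mathbb V(P_\mu)\le\rho\mu$ for all $\mu$.

We write
$$V=\rho m,\qquad \ell=\log\frac1{m\rho^3}=\log\frac{m^2}{V^3}.$$

Only $\ell>0$ is of interest, as a classical distribution shows. Put $r=1-\rho$. By Mehler's formula for the Hermite polynomials $H_k$,
$$(1-r^2z^2)^{-1/2}\exp\frac{2x^2rz}{1+rz}=\sum_{k\ge0}\frac{H_k(x)^2}{2^kk!}(rz)^k .$$
After normalization this generates the photon count of a squeezed state (Yuen, 1976; Bondurant and Shapiro, 1984). Each real power $\tau\ge1$ is a series of the same form times $(1-r^2z^2)^{-(\tau-1)/2}$, so it has nonnegative coefficients. If $m\rho^3\ge1$, choose $x$ to make the mean $m$. The variance is then at most
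$$\frac{1-r}{1+r}\,m+\frac{2r^2}{(1-r^2)^2}\le\rho m ,$$
and the normalized powers form a family with zero error.

### 3.2 Lower bound

Let $Y$ be a count variable with mean $m$ and probability generating function $G$. Set
$$K(s)=\log\mathbb E\,e^{s(m-Y)}=ms+\log G(e^{-s}),\qquad s\ge0 .$$
This function is convex and nondecreasing, and $0\le K(s)\le ms$. The first lemma shows that, under approximate closure, any zero of $G$ forces $K$ to be large.

**Lemma 1 (Zeros).** *Suppose that a family satisfies $d_{TV}(P_\mu*P_\nu,P_{\mu+\nu})\le\delta$ for $\mu,\nu\in[m,2m]$, where $0<\delta<2^{-6}$. Let $Y\sim P_m$, $L=-\log(2\delta^{1/6})$ and $0<r\le\min\{1,L/(2m)\}$.*

*i) If $G(e^{-r/2-iy})=0$, then $K(r)\ge 9^{-8|y|/r}L/90$.*

*ii) If $G$ has a zero of modulus at most $e^{-r/2}$, then $K(r)\ge9^{-8\pi/r}L/90$.*

The next two lemmas carry a lower bound on $K$ toward the origin, where it can be compared with the variance. Let $T(r)=\{x+iy:0<x<r,\ |y|<65x\}$.

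**Lemma 2 (Growth).** *Suppose that $Y$ is not constant and that $G(e^{-s})\ne0$ on $T(s_0)$. Put $\Gamma=1+\log\{K(s_0)/K(s_0/8)\}$. There are an absolute constant $D$ and a point $x_*\in[s_0e^{-C\Gamma},s_0/8]$ such that, for $0<x\le x_*$,*
$$K(8x)\le DK(x),\qquad K(x)\ge e^{-C\Gamma}K(s_0)\,(x/x_*)^{9/2}.$$

For $|a|<1$ write $b(a)=(1+a)/(1-a)$. Call a zero $a$ of $G$ *central* if $|a|<1$ and $|\arg b(a)|<\pi/3$.

**Lemma 3 (Cubic bound).** *Let $q(s)=K'(s)/\tanh^2(s/2)$. Suppose that $|b(a)|\le\beta$ for every central zero, where $\beta\ge1/2$. Let $0<s<s'\le1/\beta$.*

*i) $q(s)\ge q(s')-Cm\beta^4s'^2$.*

*ii) If $\beta=1/2$, then $q(s)\ge2m/3$ and $q(s')\le3q(s)$.*

**Proposition 2 (Lower bound).** *There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. If $1/m\le\rho\le c_0m^{-1/3}$, then every family with $\mathbb V(P_m)\le\rho m$ satisfies*
$$\sup_{\mu,\nu\in[m,2m]}d_{TV}(P_\mu*P_\nu,P_{\mu+\nu})\ge e^{-Cm/\ell}.$$

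The bound uses the variance of a single member. It assumes neither continuity nor measurability in $\mu$.

### 3.3 Optimal specifications

We construct exactly additive densities on the real line and restrict them to the nonnegative integers. This causes an aliasing error and a truncation error, and the next lemma controls both.

**Lemma 4 (Discretization).** *Let $m\ge C$, $V=\rho m\ge1$ and $m^{-1/2}\le\kappa\le1/2$. Let $\psi$ be analytic near the strip $-1/m\le\operatorname{Re}s\le\kappa$, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)\le V/2$. Assume that, in this strip:*

*A1) $e^{\tau\psi}$ is the moment generating function of a probability distribution on $\mathbb R$, for each $\tau\in[1,2]$;*

*A2) $\psi(x)\le mx^2$ for real $x$;*

*A3) $\operatorname{Re}\psi(x+it)\le-m|t|$ for $|t|\ge3$.*

*Then $\Delta(m,\rho)\le e^{-m\kappa/4}$.*

We use two specifications. The first is symmetric and serves for $V\le\sqrt m$. With $n=\lceil\log m\rceil$ and a large absolute constant $b$, it is
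$$\psi_1(s)=\log\int e^{sy}f(y)\,dy-\sum_{j=1}^n(is)^{2j},\qquad f(y)\propto\frac{e^{-|y|/(bn)}}{(1+|y|/b)^{4}},\tag{2}$$
where $f$ is a probability density. The polynomial removes high frequencies, and $f$ restores positivity. Repairing a signed kernel with an infinitely divisible factor is an idea that goes back to Lévy (1937).

The second specification is skewed and serves for $V>\sqrt m$. For $0<\operatorname{Re}\zeta<1$ put
$$F(\zeta)=\zeta^3+1-\zeta^2/2-\cos\zeta,\qquad H(\zeta)=AF(\zeta)-B\log\zeta-B\log(1-\zeta).$$
Here $B$ is a large absolute constant, and $A$ solves $(6+2B)\ell^2A^{2/3}=V/2$. With $\xi=A^{-1/3}$, set
$$\psi_2(s)=H(\xi+\ell s)-H(\xi)-\ell H'(\xi)s.\tag{3}$$
Its positivity comes from a uniform saddle-point estimate, in the manner of Hayman (1956).

**Proposition 3 (Optimal error).** *There are absolute constants $c_0\in(0,1)$ and $C_0,c,C>0$ such that, whenever $C_0/m\le\rho\le c_0m^{-1/3}$,*
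$$\exp\Big\{-\frac{Cm}{\log(1/(m\rho^3))}\Big\}\le\Delta(m,\rho)\le\exp\Big\{-\frac{cm}{\log(1/(m\rho^3))}\Big\}.$$

**Corollary 1 (Strength).** *Let $(m,\rho)$ be as in Proposition 3. Consider undirected networks whose edge weights are independent and drawn from a family with dispersion ratio at most $\rho$.*

*i) For a suitable family, in every network on $N$ nodes, each node strength and the sum of all edge weights are within $N^2e^{-cm/\ell}$ in total variation of the member with the same mean.*

*ii) For every family, some three-node network has a node strength at distance at least $e^{-Cm/\ell}$ from the member with the same mean.*

## 4 Conclusion

The strength identity for GP networks fails under underdispersion, at the rate given in Proposition 1. Other edge distributions retain it to high accuracy far below the GP limit $\rho=1/4$, down to $\rho=C_0/m$. For $C_0/m\le\rho\le c_0m^{-1/3}$, the best possible exponent has order $m/\log(1/(m\rho^3))$. We have not determined its leading constant, nor the optimal error when $\rho m<C_0$ or $c_0<\rho m^{1/3}<1$.

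# Supplementary Materials

## A Proofs of the results

### Proof of Proposition 1

Put $a=-\theta$ and $R=ae^a$. Let $Z_\lambda(z)$ be the generating polynomial of the truncated weights (1), before normalization. Fix $|z|=1$ and let $h(u)=u-ze^{a-au}$. For large $\operatorname{Re}u$, termwise integration gives
$$\int_0^\infty e^{-u\lambda}e^\lambda Z_\lambda(z)\,d\lambda=\frac1u+\sum_{k\ge1}(ze^{a-au})^k(u^{-k-1}+au^{-k})=\frac{h'(u)}{h(u)}.$$
The function $h'(u)/u$ is the transform of $1+Rz\mathbf 1_{\lambda>a}$, and $h'/h-h'/u=O(|u|^{-2})$ at infinity in vertical strips.

Invert this difference, and move the contour to a line $\operatorname{Re}u=\beta\neq0$ that contains no root of $h$. If $\beta<0$, the residue at zero cancels $1+Rz$. If $\beta>0$, that constant is absorbed in the error. Counting roots with multiplicity, we obtain
$$e^\lambda Z_\lambda(z)=\sum_{h(u)=0,\ \operatorname{Re}u>\beta}e^{\lambda u}+O(e^{\beta\lambda}),\tag{A.1}$$
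uniformly in a neighborhood of $z$.

The roots are $W_k(Rz)/a$. Order them as $u_1,u_2,\dots$ by decreasing real part. For real $t\ne\pm\pi$, let $w(t)$ solve $w+\log w=\log R+it$. Then $W_k(Re^{it})=w(t+2\pi k)$ for $|t|<\pi$.

The function $\operatorname{Re}w(t)$ is even. For $t>0$ its derivative is $-\operatorname{Im}w/|1+w|^2<0$. At $t=\pi$ it is continuous if $R\ge1/e$, and otherwise it jumps down from $W_0(-R)$ to $W_{-1}(-R)$. Hence, for $z=e^{it}$ with $0\le t\le\pi$, we may take $u_1=W_0(Rz)/a$ and $u_2=W_{-1}(Rz)/a$. At $z=1$ we have $u_1=1$. At $z=-1$ we have $\operatorname{Re}u_3<\operatorname{Re}u_2\le\operatorname{Re}u_1<1$, and $u_1+u_2=2-\gamma$ is real. Thus $\gamma>0$.

Next,
$$\frac{d}{dt}\operatorname{Re}(W_0+W_{-1})(Re^{it})=\operatorname{Im}\Big(\frac1{1+W_0}+\frac1{1+W_{-1}}\Big)(Re^{it}).$$
The function on the right is harmonic in the upper half-plane. It is bounded, because the two square-root singularities at $-1/e$ cancel. Its boundary values are zero on the negative axis and positive on the positive axis, so it is positive. By conjugation, $\operatorname{Re}(u_1+u_2)\le2-\gamma$ on the whole unit circle, with equality only at $z=-1$.

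Use (A.1) with $\beta$ just above $\operatorname{Re}u_2$. By compactness of the circle,
$$\max_{|z|=1}|Z_\lambda^2-Z_{2\lambda}|\le e^{-(\gamma+o(1))\lambda}.$$
The same choice at $z=1$ gives $Z_\lambda(1)=1+O(e^{-\gamma'\lambda})$ for some $\gamma'>\gamma$, so normalization is negligible. At $z=-1$, a choice of $\beta$ between $\operatorname{Re}u_3$ and $\operatorname{Re}u_2$ gives $Z_\lambda^2-Z_{2\lambda}=(2+o(1))e^{-\gamma\lambda}$. For a polynomial of degree $O(\lambda)$, the $\ell^1$ norm of the coefficients lies between its maximum on the circle and $O(\lambda)$ times that maximum. This proves the rate.

Finally, at $z=-1$ and for large $a$, we have $a(u_1-1)+\log u_1=i\pi$ and $u_2=\bar u_1$. Expansion at $u_1=1$ gives $\operatorname{Re}(u_1-1)\sim-\pi^2/\{2(1+a)^3\}$. ∎

### Proof of Lemma 1

Let $G_\mu$ be the generating function of $P_\mu$. On the closed unit disk, for $\mu,\nu\in[m,2m]$,
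$$|G_\mu G_\nu-G_{\mu+\nu}|\le2\delta,\qquad |G_\mu G_{3m-\mu}-G^3|\le6\delta .$$
The second bound follows by comparing successively with $G_{3m}$ and $GG_{2m}$.

Let $U$ be a component of $\{|z|<1:|G(z)|<e^{-L}\}$ that contains a zero of $G$. We claim that $\sup_U|z|=1$. Otherwise $|G|=2\delta^{1/6}$ on $\partial U$. On that boundary, $|G_\mu|\ge8\sqrt\delta-6\delta\ge2\sqrt\delta$ for all $\mu\in[m,2m]$, and so $|G_\mu G_\nu|>2\delta$. By Rouché's theorem, the number $n(\mu)$ of zeros of $G_\mu$ in $U$ satisfies
$$n(\mu)+n(\nu)=n(\mu+\nu),\qquad \mu,\nu\in[m,2m].$$
For every $J\ge1$, the integers $n(m+jm/J)$, $0\le j\le J$, therefore form an arithmetic progression. So every $J$ divides $n(2m)-n(m)=n(m)$. This contradicts $n(m)\ge1$ and proves the claim.

It now suffices to prove the bound in i) whenever $e^{-s_1}\in U$, where $s_1=r/2+iy$. Indeed, in case ii) the set $U$ contains such a point with $|y|\le\pi$.

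On the strip $0<\operatorname{Re}s<r$ define
$$w(s)=K(r)-m\operatorname{Re}s-\log|G(e^{-s})| .$$
This function is superharmonic. It is nonnegative because $|G(z)|\le G(|z|)$ and $K$ is nondecreasing. By the claim, some path from $s_1$ to the circle $|s-s_1|=r/4$ is mapped into $U$ by $e^{-s}$. On this path, stopped when it first meets the circle, $w\ge L-mr\ge L/2$.

We use the Beurling–Nevanlinna theorem (Ransford, 1995, Section 4.5). It states that a nonnegative superharmonic function on the unit disk, whose supremum on each circle about zero is at least one, is at least $\frac2\pi\arcsin\frac{1-|z|}{1+|z|}$ at $z$. It follows that $w\ge L/10$ on $|s-s_1|<r/8$.

Move this disk vertically by at most $r/8$. About each point of the new disk, the disk of radius $3r/8$ lies in the strip and contains the old disk. By the mean value inequality, the lower bound loses at most a factor $9$. After $\lceil8|y|/r\rceil$ moves we obtain $K(r)\ge w(r/2)\ge9^{-8|y|/r}L/90$. ∎

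### Proof of Lemma 2

The function $K$ is positive on $(0,\infty)$ and extends analytically to $T(s_0)$. There it satisfies the ridge inequality
$$\operatorname{Re}K(x+iy)\le K(x).\tag{A.2}$$
For $r\le s_0$, the function $1-K(r\zeta)/K(r)$ has nonnegative real part on $T(1)$, and its value at $\zeta=1/2$ lies in $[0,1]$. Such functions are uniformly bounded on compact sets. Thus, for compact $E\subset T(1)$,
$$\max_{rE}|K|\le C_EK(r).\tag{A.3}$$

*Step 1: bounded doubling.* Put $x_j=8^{-j}s_0$ and $d_j=\log\{K(x_j)/K(x_{j+1})\}$. For $j\ge1$, let $r=x_{j+1}/2$ and consider the half-disk $\{|s-r|\le64r,\ \operatorname{Re}s\ge r\}$. By (A.3), $|K|\le CK(x_{j+1})$ on its diameter and $|K|\le CK(x_{j-1})$ on its arc. The harmonic measure of the arc at $x_j=16r$ is $\frac4\pi\arctan\frac{15}{64}<\frac13$. Hence
$$K(x_j)\le CK(x_{j+1})^{2/3}K(x_{j-1})^{1/3}.$$
This gives $2d_j\le d_{j-1}+C$, and so $d_j\le2^{-j}\Gamma+C$.

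Take $x_*=x_{\lceil\Gamma\rceil+1}$. Summing the $d_j$ gives $K(x_*)\ge e^{-C\Gamma}K(s_0)$. Since $d_j\le C$ for $j\ge\Gamma$, we also have $K(8x)\le DK(x)$ for $x\le x_*$, with $D$ absolute.

*Step 2: an integral inequality.* Let $k_0=\max\{9/2,\log_8D\}$ and $k\in[9/2,k_0]$. Put $\vartheta=2\pi/k\le4\pi/9$ and $g(r)=K(r)r^{-k}$. For $0<a<b\le x_*$, let $I(a,b)=\int_a^bg(r)\,dr/r$.

Integrate $K(s)s^{-k-1}$ around $\{a\le|s|\le b,\ 0\le\arg s\le\vartheta\}$. By (A.3) and Step 1, the two arcs contribute at most $C(g(a)+g(b))$. Since $e^{ik\vartheta}=1$, inequality (A.2) gives
$$I(a,b)\le\int_a^b\frac{K(r\cos\vartheta)}{r^{k+1}}\,dr+C(g(a)+g(b))\le(\cos\vartheta)^kI(a,b)+C(g(a)+g(b)).$$
In the last step, the range $r\cos\vartheta<a$ contributes at most $g(a)/k$. As $(\cos\vartheta)^k\le\cos(2\pi/k_0)<1$, we conclude that $I(a,b)\le C(g(a)+g(b))$.

So $J(t)=I(re^{-t},re^t)$ satisfies $J\le CJ'$ while $re^t\le x_*$. Also $J(1)\ge e^{-k_0}g(r)$, because $K$ is nondecreasing. Thus $J$ grows exponentially, and so does its upper bound $CJ'$. There is therefore an absolute $t_0$, which we take to be an integer multiple of $\log8$, such that
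$$g(re^{t_0})+g(re^{-t_0})=J'(t_0)\ge(1+e)\,g(r)\qquad\text{whenever } re^{t_0}\le x_*.\tag{A.4}$$

*Step 3: descent.* Let $n_i=\log\{K(x_*e^{-it_0})/K(x_*e^{-(i+1)t_0})\}$ for $i=0,1,\dots$. By Step 1, $n_i\le k_0t_0$. Apply (A.4) with $r=x_*e^{-(i+1)t_0}$ and $k=\max\{9/2,n_i/t_0\}$. For this $k$ we have $g(re^{t_0})\le g(r)$, and hence $g(re^{-t_0})\ge e\,g(r)$. This says that
$$n_{i+1}\le\max\{9t_0/2,\,n_i\}-1 .$$
Consequently $n_i\le9t_0/2$ for all $i\ge k_0t_0$. Summation and monotonicity give $K(x)\ge cK(x_*)(x/x_*)^{9/2}$ for $x\le x_*$. ∎

### Proof of Lemma 3

Since $|G|\le1$ on the disk, the canonical factorization of bounded analytic functions gives a finite positive measure $\omega$ on the circle with
$$-\log|G(z)|=\sum_{G(a)=0,\ |a|<1}\log\Big|\frac{1-\bar az}{z-a}\Big|+\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\omega(\zeta).$$
Every term is nonnegative. There is no atom at $\zeta=1$, because $G(z)\to1$ as $z\uparrow1$.

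Put $p=\tanh(s/2)$, so that $z=e^{-s}=(1-p)/(1+p)$. Define
$$h_{B,\chi}(p)=\int_0^p\frac{1-Bu^2}{1+\chi Bu^2+B^2u^4}\,du .$$
A zero $a$, with $b=b(a)$, contributes
$$\log\Big|\frac{1+\bar bp}{1-bp}\Big|=2(\operatorname{Re}b)\,h_{B,\chi}(p),\qquad B=|b|^2,\quad \chi=-2\cos(2\arg b).$$
The Poisson kernel at $\zeta=(iy-1)/(iy+1)$ equals $(1+y^2)h_{y^2,2}(p)$. Hence
$$-\log G(e^{-s})=2\int h_{B,\chi}(p)\,dM(B,\chi)$$
for a positive measure $M$. The part of $M$ with $\chi<1$ comes from central zeros, and there $B\le\beta^2$.

For $s\le1/\beta$ we have $|h'_{B,\chi}(p)|\le4/3$ almost everywhere with respect to $M$, since either $\chi\ge1$ or $Bp^2\le1/4$. As $p\to0$, we have $h_{B,\chi}(p)/p\to1$ and $-\log G(e^{-s})/(2p)\to m$. Fatou's lemma shows that $M$ is finite, and dominated convergence then shows that its mass is $m$. Differentiating under the integral, with $dp/ds=(1-p^2)/2$, gives
$$q(s)=\int\big\{1+(1-p^2)B\,R_\chi(Bp^2)\big\}\,dM,\qquad R_\chi(v)=\frac{1+\chi+v}{1+\chi v+v^2}.$$

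Suppose that $\chi\ge1$. Then $R_\chi>0$, and $R_\chi'$ has the sign of $1-\chi-\chi^2-2(1+\chi)v-v^2<0$. The integrand is therefore nonincreasing in $s$ and at least one.

Suppose that $\chi<1$. On $[0,1/4]$ we have $-4/3\le R_\chi\le3$ and $|R_\chi'|\le C$. Between $s$ and $s'$ the integrand changes by at most $C(B+B^2)s'^2\le C\beta^4s'^2$. This proves i). If $\beta=1/2$, the integrand lies in $[2/3,2]$, which proves ii). ∎

### Proof of Proposition 2

Let $Y\sim P_m$. We have $V\ge1$ and $m/\ell\ge1$, and a small $c_0$ makes $\ell$ as large as we need.

*Step 1: comparison with the variance.* Suppose that $K(2x)\le CK(x)$ and $K(x)\ge Qx^3$ for $0<x\le x_1$. Then
$$Q\le\max\{x_1^{-3},\,CV^{3/2}\}.\tag{A.5}$$
Indeed, if $Q>x_1^{-3}$, choose $x<x_1$ with $K(x)=1$. Then $Q\le x^{-3}$. Convexity and the Cauchy–Schwarz inequality give
$$x^{-1}\le K'(x)\le\mathbb E\{(m-Y)e^{x(m-Y)}\}\le\sqrt V\,e^{K(2x)/2}\le C\sqrt V .$$

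*Step 2: a zero-free triangle.* If the supremum in the proposition is at least $2^{-6}$, there is nothing to prove. Otherwise let $\delta\in(0,2^{-6})$ be any upper bound for it. Define $L$ as in Lemma 1, and put
$$s_0=\min\Big\{\frac12,\ \frac{9^{-260}L}{180\,m}\Big\}.$$
Suppose that $G(e^{-x-iy})=0$ with $x+iy\in T(s_0)$. Lemma 1 i) with $r=2x$ gives $2mx\ge K(2x)\ge9^{-260}L/90\ge2ms_0$, a contradiction. So $G(e^{-s})\neq0$ on $T(s_0)$.

*Step 3: a zero well inside the disk.* Suppose that every central zero has $|b(a)|\le1/2$. Then Lemma 3 ii) gives $K(2x)\le24K(x)$ and $K(x)\ge cmx^3$ for $x\le1$. By (A.5), $m\le CV^{3/2}$, which is false for large $\ell$.

Hence some central zero has $|b|>1/2$, where $b=b(a)$. Every such zero satisfies
$$\frac{|1-a|}{1-|a|^2}=\frac{|1+b|}{2\operatorname{Re}b}\le\frac{|1+b|}{|b|}\le3 .$$
If $a=e^{-x-iy}$ with $|y|\le\pi$, it follows that $|y|\le\pi|1-a|\le6\pi x<65x$. By Step 2, $|a|\le e^{-s_0}$, and this also holds if $a=0$.

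This has two consequences. First, Lemma 3 applies with $\beta=4/s_0$. Second, Lemma 1 ii) with $r=s_0/8$ gives
$$K(s_0/8)\ge ms_0e^{-C/s_0}.$$

*Step 4: passage to the origin.* The last bound shows that $Y$ is not constant. Since $K(s_0)\le ms_0$, Lemma 2 applies with $\Gamma\le C/s_0$. Put $\varepsilon=e^{-C_1/s_0}$, with $C_1$ a large absolute constant. For $0<x\le\varepsilon$ we obtain
$$K(2x)\le DK(x),\qquad K(x)\ge\varepsilon mx^{9/2},\qquad q(x)\ge\frac{4K(x)}{x^3}\ge4\varepsilon mx^{3/2}.$$
Take $x_1=\varepsilon^4\le1/\beta$. For $x\le x_1$, Lemma 3 i) gives
$$q(x)\ge4m\varepsilon^7-Cms_0^{-4}\varepsilon^8\ge3m\varepsilon^7 ,$$
provided that $C_1$ is large. Therefore $K(x)\ge m\varepsilon^7x^3/9$ on $(0,x_1]$.

By (A.5), $e^{\ell/2}=m/V^{3/2}\le C\varepsilon^{-19}$, and so $s_0\le C/\ell$. For large $\ell$ this forces $s_0<1/2$, and hence $L\le Cm/\ell$. Finally, $\delta=2^{-6}e^{-6L}\ge e^{-Cm/\ell}$. ∎

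### Proof of Lemma 4

Write $O^*$ for a quantity bounded in modulus by $m^Ce^{-m\kappa/2}$. Let $\mu\in[m,2m)$ and $\tau=\mu/m$. By A1, A3 and Fourier inversion, $e^{\tau\psi}$ is the transform of a continuous density $g_\tau$ with
$$g_\tau(y)\le2e^{\tau\psi(x)-xy},\qquad -1/m\le x\le\kappa .$$
By A2, it follows that $g_\tau(\mu-k)\le2e^{-m\kappa/2-\kappa|k|}$ for $k<0$, and $g_\tau(\mu-k)\le Ce^{-k/m}$ for $k\ge0$.

On the rectangle $\mathcal R=\{|\operatorname{Re}s|\le1/(2m),\ |\operatorname{Im}s|\le\pi\}$, Poisson summation gives
$$\sum_{k\in\mathbb Z}g_\tau(\mu-k)e^{s(\mu-k)}=\sum_{j\in\mathbb Z}e^{-2\pi ij\mu}e^{\tau\psi(s+2\pi ij)} .$$
By A3, the terms with $j\ne0$ sum to $O(e^{-m})$. Dropping the terms with $k<0$, we find on $\mathcal R$ that
$$\sum_{k\ge0}g_\tau(\mu-k)e^{-sk}=\Phi_\mu(s)+O^*,\qquad \Phi_\mu(s)=e^{\mu(\psi(s)/m-s)} .$$

By Cauchy's estimates at zero, these weights have mass $1+O^*$. After normalization they have mean $\mu+O^*$ and variance $\tau\psi''(0)+O^*$. Mix in a point mass of weight $O^*$, at $0$ or at $\lceil4m\rceil$, so that the mean is exactly $\mu$. Call the result $P_\mu$. Its variance is at most $\tau V/2+O^*\le\rho\mu$. Its generating function satisfies $G_\mu(e^{-s})=\Phi_\mu(s)+O^*$ on $\mathcal R$.

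For $\mu\ge2m$, define $P_\mu=P_{\mu-m}*P_m$ recursively. The mean and variance conditions are preserved. Convolution does not increase total variation distance, so it suffices to bound the error for $\mu,\nu<2m$.

In that case $G_{\mu+\nu}$ is a product of at most three generating functions with means in $[m,2m)$. The corresponding functions $\Phi$ are bounded on $\mathcal R$, and they multiply exactly. Hence $G_\mu G_\nu-G_{\mu+\nu}=O^*$ on $|z|=e^{1/(2m)}$. The $k$th coefficient of this difference is $O^*e^{-k/(2m)}$, so the aggregation error is $O^*$. Since $m\kappa\ge\sqrt m$, this is at most $e^{-m\kappa/4}$ for large $m$. ∎

### Proof of Proposition 3

The lower bound is Proposition 2. For the upper bound, decrease $c_0$ so that $\ell$ and $m$ are large. We check Lemma 4 with $\kappa\ge c/\ell$.

*Case 1: $C_0\le V\le\sqrt m$.* Use (2), and write $\Pi(t)=\sum_{j=1}^nt^{2j}$. On the strip $|\operatorname{Im}t|\le1/(8n)$,
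$$\operatorname{Re}\Pi(t)\ge\tfrac12\Pi(|t|)-1.\tag{A.6}$$
For $|t|\le1/2$ this holds because $\Pi(|t|)\le1/3$. For $|t|>1/2$ it holds because each $t^{2j}$ has argument at most one in absolute value.

Let $\Sigma(r)=\sum_{j=0}^{2n}r^j$, which is at most $2(1+\Pi(r))$. Comparing coefficients gives
$$|\Pi^{(k)}(t)|\le\Sigma^{(k)}(|t|)\le k!\,\Sigma(|t|)^{k+1}.$$
Together with (A.6), this bounds $e^{-\tau\Pi(t)}$ and its first six derivatives by $Ce^{-|t|^2/4}$ on the strip, uniformly in $n$ and in $\tau\in[1,2]$. Let $J_\tau$ be the real function with Fourier transform $e^{-\tau\Pi}$. A contour shift and six integrations by parts give
$$\int J_\tau=1,\qquad |J_\tau(y)|\le C(1+|y|)^{-6}e^{-|y|/(8n)} .$$

Write $f\propto e^{-\omega}$, where $\omega(y)=4\log(1+|y|/b)+|y|/(bn)$. The function $\omega$ is even and subadditive, so
$$\Big|\frac{(J_\tau*f)(y)}{f(y)}-1\Big|\le\int|J_\tau(u)|\,(e^{\omega(u)}-1)\,du .$$
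For $b\ge8$ the integrand is at most $C(1+|u|)^{-2}$, and $\omega(u)\le5|u|/b$. The integral therefore tends to zero as $b\to\infty$, uniformly in $n$ and $\tau$. Fix an absolute $b\ge8$ for which it is at most one. Then $J_\tau*f$ is a probability density.

The density $f$ is completely monotone in $|y|$, so it is a scale mixture of Laplace densities. Equivalently, it is the law of a Brownian motion at an independent time whose law is a mixture of exponentials. Every mixture of exponentials is infinitely divisible (Steutel, 1967), and hence so is $f$. Its moment generating function is finite for $|\operatorname{Re}s|<1/(bn)$. In that strip it has an analytic logarithm, whose multiples correspond to the convolution powers of $f$ (Sato, 1999, Theorem 25.17).

Take $\kappa=1/(2bn)$. The distribution $J_\tau*f*f^{*(\tau-1)}$ proves A1. Uniformly in $n$, we have $\int y^2e^{|y|/(bn)}f(y)\,dy\le C$. By symmetry, it follows that $\psi_1'(0)=0$, $\psi_1''(0)\le C$ and $\psi_1(x)\le Cx^2$ for $|x|\le\kappa$. This gives A2, and it gives the variance condition when $C_0$ is large. By (A.6), for $|t|\ge3$,
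$$\operatorname{Re}\psi_1(x+it)\le C-|t|^{2n}/2\le-m|t| ,$$
which is A3. Since $\ell\ge\frac12\log m$, we have $\kappa\ge c/\ell$.

*Case 2: $V>\sqrt m$.* We first show that, for every $A\ge0$ and every $B$ above an absolute constant, $e^H$ is the two-sided Laplace transform of a positive function. For $0<x<1$ we have $5x\le F''(x)\le6x$ and
$$\operatorname{Re}F(x+it)-F(x)=-\tfrac12F''(x)t^2-(\cos x)\big(\cosh t-1-\tfrac12t^2\big).\tag{A.7}$$
Put $S^2=H''(x)=AF''(x)+B/x^2+B/(1-x)^2$ and $d=\min\{x,1-x\}$. Then $Sd\ge\sqrt B$. For $B\ge2$, identity (A.7) yields
$$\big|e^{H(x+it)-H(x)}\big|\le(1+S^2t^2/B)^{-B/2}\le(1+S^2t^2/2)^{-1}.\tag{A.8}$$
So
$$\varphi(y)=\frac1{2\pi}\int_{\mathbb R} e^{H(x+it)-(x+it)y}\,dt$$
is real and does not depend on $x\in(0,1)$. By Fourier inversion, $\int e^{\zeta y}\varphi(y)\,dy=e^{H(\zeta)}$.

The derivative $H'$ maps $(0,1)$ onto $\mathbb R$. Given $y$, choose $x$ with $H'(x)=y$. For $|t|\le1$ we have $|F'''(x+it)|\le8$, and hence $|H'''(x+it)|\le2S^2/d$. Thus, for $|u|\le\sqrt B$,
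$$\Big|H(x+iu/S)-H(x)-\frac{iuy}S+\frac{u^2}2\Big|\le\frac{|u|^3}{3\sqrt B}.$$
With the domination (A.8), this shows that $2\pi Se^{xy-H(x)}\varphi(y)\to\sqrt{2\pi}$ as $B\to\infty$, uniformly in $A$ and $y$. Hence $\varphi>0$ for all $B\ge B_0$, with $B_0$ absolute.

Fix $B=B_0$ in (3), and take $\kappa=1/(2\ell)$. By its definition, $A=c_1me^{-\ell/2}\ell^{-3}$ for an absolute constant $c_1$. Since $\ell\le\frac12\log m$, we have $64\le A\le m$. On the strip of Lemma 4, it follows that $\operatorname{Re}(\xi+\ell s)\in[\xi/2,3/4]$.

Positivity for the pair $(\tau A,\tau B)$ gives A1, after exponential tilting, rescaling and centering. Next,
$$\psi_2''(0)=\ell^2H''(\xi)\le(6+2B)\ell^2A^{2/3}=V/2 .$$
On $[\xi/2,3/4]$ we have $H''\le CA$. So $\psi_2(x)\le CA\ell^2x^2\le mx^2$, which is A2. Finally, for $|t|\ge3$ and large $\ell$, identity (A.7) gives
$$\operatorname{Re}\psi_2(x+it)\le m-\frac A8e^{\ell|t|}=m-\frac{c_1m}{8\ell^3}\,e^{\ell(|t|-1/2)}\le-m|t| ,$$
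which is A3. ∎

### Proof of Corollary 1

Use the family constructed for Proposition 3, and add the edge weights one at a time. Each addition increases the total variation error by at most $e^{-cm/\ell}$, and there are fewer than $N^2$ additions. This proves i). For ii), give the two edges at one node means $\mu,\nu\in[m,2m]$ that attain at least half the supremum in Proposition 2, and enlarge $C$. ∎
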